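\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\AIF}{\mathrm{AIF}}

\title{On the Exact Minimax Bias of Multivariate Estimation\\ under Adversarial Modifications and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study location estimation when an adversary can modify every data point, subject to a quadratic budget $\delta$, and can also insert a fraction $\epsilon$ of outliers. Bayraktar and Lai found the optimal tradeoff between these two threats for $M$-estimators, scalar data and infinitesimal budgets. We ask what the tradeoff is for all estimators, finite budgets and vector data. For scalar data we give an explicit formula for the minimax bias, together with a minimax $M$-estimator and a least favorable attack. We then show that for Gaussian data the minimax bias is \emph{exactly the same in every dimension}, although the bias of spherical $M$-estimators grows like the square root of the dimension. For every other normal scale mixture under consideration, the multivariate problem is strictly easier than the scalar one. The Gaussian value is attained asymptotically from samples as soon as the sample size is large compared with the dimension.
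\end{abstract}

\section{Introduction}

Classic robust statistics protects an estimator against a small fraction of arbitrary observations \cite{Huber64,Hampel86}. An adversary with access to a dataset can do something else: it can move all observations, each by a small amount. The two threats call for opposite defenses. For a scalar location parameter, the median has the smallest maximal bias under outliers \cite{Huber64}, while the mean is minimax under bounded modifications \cite{CD}. A defender who faces both has to compromise.

Bayraktar and Lai \cite{LB,BL} made this compromise precise. They introduced the adversarial influence function (AIF), which is the rate at which small modifications move an estimate. For scalar observations they found the $M$-estimator with the smallest AIF under a bound on the influence function (IF). For location, its score satisfies
\begin{equation}\label{eq:BL}
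\psi'(z)=\left[\nu-\frac{\vartheta}{f(z)}\right]^+,
\end{equation}
where $f$ is the noise density and $\nu,\vartheta$ are constants. In \cite{BL} they also computed the AIF of $M$-estimators for vector data, and pointed out that the attacker then has many more degrees of freedom. Their results lead to three questions: 1) Which estimator is optimal when the budgets are not infinitesimal? 2) Can one do better outside the class of $M$-estimators? 3) How much do the attacker's additional dimensions cost the defender?

Related work has treated one threat exactly, or both threats up to constant factors. Chao and Dobriban \cite{CD} found exact minimax risks under Wasserstein modifications without outliers. Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS} found the optimal tradeoff between infinitesimal sensitivity and variance. Nietert, Goldfeld and Shafiee \cite{NGS} and Pittas and Pensia \cite{PP} combined outliers with modifications of $W_1$ type. They obtained dimension-free rates and efficient algorithms for broad classes of distributions, with errors that are optimal up to constant factors. There is also a general method, which bounds the minimax bias from below by half the largest distance between two parameters that the adversary can make indistinguishable \cite{DL,HS}. In more than one dimension this leaves a gap, since the adversary may confuse many parameters at once. Jung's theorem bounds the gap by a factor $\sqrt2$, and this factor appears in the guarantee of \cite{DKK} for outliers. To our knowledge, the exact minimax bias with both budgets positive has not been determined in any dimension.

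In this paper we answer the three questions. Let $F$ be the distribution function of one coordinate of the noise, let $\eta=\epsilon/(1-\epsilon)$, and define $b=b(\epsilon,\delta)>0$ by
\begin{equation}\label{eq:J}
J(b)=\delta^2,\qquad
J(R):=\int_0^{1-\eta}\left(\left[R-\frac{F^{-1}(v+\eta)-F^{-1}(v)}{2}\right]^+\right)^2\di v .
\end{equation}

Firstly, for scalar data the minimax bias over all estimators is $b$. It is attained by an $M$-estimator whose score is a finite-budget version of \eqref{eq:BL}.

Secondly, and this is our main result, the additional dimensions cost nothing. For Gaussian noise the minimax bias equals $b$ in every dimension and for all $0<\epsilon<1/2$ and $\delta>0$. For non-Gaussian normal scale mixtures, such as Laplace or Student noise, it is strictly smaller than $b$ in every dimension $m\ge2$. The estimator that achieves these bounds is not an $M$-estimator of the usual spherical form: those have bias at least $\eta\sqrt{m-3}$ at the Gaussian model.

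The main result rests on a geometric inequality: among all configurations of parameters with a given circumradius, an antipodal pair of Gaussians is the cheapest for the adversary to confuse. It is an optimal transport counterpart of Linhart's theorem that the segment has the least mean width for a given circumradius \cite{Linhart}. The cost being minimized is that of a generalized barycenter problem in the sense of Garc\'ia Trillos, Jacobs and Kim \cite{GJK}, which is a multimarginal form of partial transport \cite{CM}. As in \cite{GJK}, we bound it through dual potentials. The new step is an explicit family of such potentials, valid for every configuration and sharp for the pair. We build it from the projection onto a simplex, known as sparsemax \cite{MA}.

The paper proceeds as follows. Section~\ref{sec:model} sets up the model. Section~\ref{sec:bias} characterizes the minimax bias. Section~\ref{sec:trade} relates it to AIF and IF and treats finite samples. Section~\ref{sec:num} contains examples, and Section~\ref{sec:con} concludes.

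\section{Model}\label{sec:model}

\subsection{Problem Formulation}

A clean data point is $\theta+Z$, where $\theta\in\R^m$ is unknown. We denote its law by $P_\theta$. The noise is a normal scale mixture,
\[
Z=SW,\qquad W\sim N(0,I_m),
\]
where $S>0$ is independent of $W$, has a known law, and satisfies $\E[1/S]<\infty$. Such a model makes sense in every dimension, with the same one-dimensional marginal. The marginal has distribution function $F$ and a density $f$ that is even, continuous, positive and strictly decreasing on $[0,\infty)$. The Gaussian case is that of constant $S$.

We write $\|\cdot\|$ for the Euclidean norm, and $W_2(P,Q)^2$ for the minimum of $\E\|X-Y\|^2$ over couplings of $P$ and $Q$. Throughout, $0<\epsilon<1/2$, $\delta>0$ and $\eta=\epsilon/(1-\epsilon)\in(0,1)$. The adversary may present any distribution in
\[
\PP_{\epsilon,\delta}(P_\theta)=\{(1-\epsilon)Q+\epsilon H:\ W_2(P_\theta,Q)\le\delta,\ H\text{ any probability measure}\}.
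\]
Equivalently, $G\in\PP_{\epsilon,\delta}(P_\theta)$ if some probability measure $Q$ with $W_2(P_\theta,Q)\le\delta$ satisfies $Q\le(1+\eta)G$. The constraint on $Q$ is the population form of the budget $\frac1N\sum_n\|\Delta x_n\|^2\le\delta^2$. This is the case $p=2$ of \cite{BL}, except that we normalize per data point rather than per entry. We return to samples in Section~\ref{sec:sample}.

An estimator is any map $T$ from distributions to $\R^m$. The minimax bias is
\[
B_m(\epsilon,\delta)=\inf_T\ \sup_{\theta\in\R^m}\ \sup_{G\in\PP_{\epsilon,\delta}(P_\theta)}\|T(G)-\theta\|.
\]
Let $\Theta(G)=\{\theta:G\in\PP_{\epsilon,\delta}(P_\theta)\}$. The radius of a set is the radius of the smallest closed ball containing it. Let $T^*(G)$ be the center of this ball for $\Theta(G)$, and let $T^*(G)=0$ if $\Theta(G)$ is empty. (We will see that $\Theta(G)$ is bounded.) Then $T^*$ is minimax, and
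\begin{equation}\label{eq:rad}
B_m(\epsilon,\delta)=\sup_G\ \mathrm{radius}(\Theta(G)).
\end{equation}
We use two standard facts. By Helly's theorem, the radius of a set in $\R^m$ is the supremum of the radii of its subsets of at most $m+1$ points. The center of the smallest ball containing a finite set is a convex combination of the points on its boundary.

\subsection{M-Estimator, IF and AIF}

An $M$-estimator of location is a root $t$ of $\int\psi(x-t)\,G(\mathrm dx)=0$. For $m=1$ and an odd, nondecreasing, locally absolutely continuous $\psi$ with $0<\E\psi'(Z)<\infty$, the gross-error sensitivity (the supremum of $|\mathrm{IF}|$) and the AIF are \cite{Hampel86,LB}
\begin{equation}\label{eq:sens}
\gamma^*(\psi)=\frac{\psi(\infty)}{\E\psi'(Z)},\qquad
\AIF(\psi)=\frac{(\E\psi'(Z)^2)^{1/2}}{\E\psi'(Z)}.
\end{equation}
The scores \eqref{eq:BL} minimize the second quantity under a bound on the first.

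\section{Characterizing the Minimax Bias}\label{sec:bias}

\subsection{Scalar Case}\label{sec:scalar}

For $y\in\R$, let $r(y)>0$ be the half-length of the interval centered at $y$ that has noise probability $\eta$:
\[
F(y+r(y))-F(y-r(y))=\eta .
\]
The function $r$ is even and tends to infinity with $|y|$. By the implicit function theorem it is $C^1$, with
\begin{equation}\label{eq:rprime}
r'(y)=\frac{f(y-r)-f(y+r)}{f(y-r)+f(y+r)}\in(0,1)\qquad\text{for }y>0.
\end{equation}
Hence $v(y)=F(y-r(y))$ is an increasing bijection from $\R$ onto $(0,1-\eta)$, and
\begin{equation}\label{eq:J2}
J(R)=\int_\R\big([R-r(y)]^+\big)^2\di v(y).
\end{equation}
So $J$ vanishes on $[0,r(0)]$ and then increases continuously and strictly to infinity. The number $b>r(0)$ in \eqref{eq:J} is therefore well defined. It is continuous in $(\epsilon,\delta)$, because $J(R)$ is continuous in $(\eta,R)$.

Let $a>0$ satisfy $r(a)=b$, and define
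\[
D(y)=[b-r(y)]^+,\qquad \psi_*(y)=\int_0^yD(z)\di z,\qquad K=\psi_*(a),\qquad \ell=D(0).
\]
Then $D$ is supported on $[-a,a]$ and has Lipschitz constant less than $1$, and $|\psi_*|\le K$. The map $y\mapsto y+D(y)$ is an increasing homeomorphism of $\R$. We denote its inverse by $\omega$. Let $Q_+$ be the law of $\omega(b+Z_1)$, where $Z_1$ is the first coordinate of $Z$, and let $Q_-$ be the law of $-\omega(b+Z_1)$. These are the laws of the modified data under the least favorable attack.

We also need to slice $D$ into horizontal layers. For $0<s<\ell$, let $\tau(s)\in(0,a)$ solve $D(\tau(s))=s$. Then $\tau$ is decreasing and $\int_0^\ell\tau(s)\di s=K$. Define
\begin{equation}\label{eq:h}
\chi_\tau(t)=\min\{[t+\tau]^+,2\tau\},\qquad h(t)=\int_0^\ell\chi_{\tau(s)}(t-s)\di s .
\end{equation}
Up to an additive constant, $\chi_\tau$ is Huber's score. Translating the layer at height $s$ by $s$ is the transport step of Brenier's scheme for Burgers' equation \cite{Brenier}.

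\begin{lem}\label{lem:scalar}
\begin{itemize}
\item[(a)] $\E(b+Z_1-\omega(b+Z_1))^2=\delta^2$, and the maximum $Q_+\vee Q_-$ of the two measures has mass $1+\eta$.
\item[(b)] For all $t,y\in\R$ we have $h(t)\le K+\psi_*(y)+\frac12(t-y)^2$, with equality if and only if $y=\omega(t)$.
\item[(c)] $\E h(b+Z_1)=(1+\eta)K+\delta^2/2$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\begin{thm}\label{thm:scalar}
We have $B_1(\epsilon,\delta)=b(\epsilon,\delta)$. The $M$-estimator with the odd score given by
\[
\psi_*'(y)=[b-r(y)]^+
\]
is minimax among all estimators, whichever root is chosen.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:scalar}(a), $G=(1-\epsilon)(Q_+\vee Q_-)$ is a probability measure and $\pm b\in\Theta(G)$. Hence $B_1\ge b$.

Now let $G=(1-\epsilon)Q+\epsilon H$ with $W_2(P_\theta,Q)\le\delta$, and let $t<\theta-b$. The function $h$ is nondecreasing and nonconstant, and $f>0$. So $u\mapsto\E h(u+Z_1)$ is strictly increasing. Integrating (b) against an optimal coupling and using (c) gives
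\[
\int\psi_*(y-t)\,Q(\mathrm dy)\ge\E h(\theta-t+Z_1)-K-\frac{\delta^2}{2}>\eta K .
\]
Therefore $\int\psi_*(y-t)\,G(\mathrm dy)>(1-\epsilon)\eta K-\epsilon K=0$. By symmetry this integral is negative for $t>\theta+b$. It is continuous in $t$, so a root exists, and every root is within $b$ of $\theta$.
\end{proof}

As $\delta\downarrow0$, $b$ tends to $r(0)=F^{-1}\big(\frac1{2(1-\epsilon)}\big)$, which is Huber's value for the median. As $\epsilon\downarrow0$, it tends to $\delta$, the value for the mean.

\subsection{Multivariate Case}\label{sec:multi}

\begin{thm}\label{thm:main}
Let $m\ge1$, $0<\epsilon<1/2$ and $\delta>0$. Then $B_m(\epsilon,\delta)\le b(\epsilon,\delta)$. Moreover:
\begin{itemize}
\item[(a)] If the noise is Gaussian, then $B_m(\epsilon,\delta)=b(\epsilon,\delta)$.
\item[(b)] If the noise is not Gaussian and $m\ge2$, then $B_m(\epsilon,\delta)<b(\epsilon,\delta)$.
\end{itemize}
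\end{thm}

The theorem follows from the next inequality, which involves neither the dimension nor the number of points.

\begin{prop}\label{prop:key}
Let $u_1,\dots,u_k\in\R^m$ be unit vectors, and let $\lambda_i>0$ satisfy $\sum_i\lambda_i=1$ and $\sum_i\lambda_iu_i=0$. Let $Q_1,\dots,Q_k$ be probability measures with $Q_i\le\mu$ for a measure $\mu$ of mass at most $1+\eta$. Then, for every $R>0$,
\begin{equation}\label{eq:key}
\sum_{i=1}^k\lambda_iW_2(P_{Ru_i},Q_i)^2\ge J(R).
\end{equation}
If $J(R)>0$ and equality holds, then $u_i=\pm u_1$ for all $i$.
\end{prop}

\begin{proof}
We may assume $J(R)>0$. We use the objects of Section~\ref{sec:scalar} with $\delta^2=J(R)$, so that $b=R$.

\medskip\noindent\emph{Step 1: A multivariate version of Huber's score.}
For $\tau>0$ and $x\in\R^m$, let $c_\tau(x)$ be the unique solution $c$ of $\sum_j\lambda_j[u_j^Tx-c]^+=\tau$. Define
\[
\rho_i^\tau(x)=[u_i^Tx-c_\tau(x)]^+,\qquad\text{so that}\qquad\sum_i\lambda_i\rho_i^\tau(x)=\tau .
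\]
For a nonempty $A\subset\{1,\dots,k\}$, put $\lambda(A)=\sum_{j\in A}\lambda_j$ and $\bar u_A=\sum_{j\in A}\lambda_ju_j/\lambda(A)$. We have $\sum_{j\in A}\lambda_j(u_j^Tx-c_\tau(x))\le\tau$, with equality for $A=\{j:u_j^Tx>c_\tau(x)\}$. Hence
\begin{equation}\label{eq:c}
c_\tau(x)=\max_{A\neq\emptyset}\left\{\bar u_A^Tx-\frac{\tau}{\lambda(A)}\right\}.
\end{equation}
This shows that $c_\tau(x)$ is $1$-Lipschitz in $x$ and decreasing in $\tau$. Taking $A=\{1,\dots,k\}$ gives $c_\tau\ge-\tau$. Consequently,
\begin{equation}\label{eq:mono}
\rho_i^\tau(x+tu_i)\text{ is nondecreasing in }t\text{ and in }\tau,\qquad
0\le\rho_i^\tau(x)\le[u_i^Tx+\tau]^+ .
\end{equation}
In analogy with \eqref{eq:h}, we set
\[
\varphi_i(x)=\int_0^\ell\rho_i^{\tau(s)}(x-su_i)\di s .
\]

\medskip\noindent\emph{Step 2: A pointwise upper bound.}
We claim that for all $x_1,\dots,x_k,y\in\R^m$,
\begin{equation}\label{eq:feas}
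\sum_i\lambda_i\varphi_i(x_i)\le K+\frac12\sum_i\lambda_i\|x_i-y\|^2 .
\end{equation}
For $0<s<\ell$ let
\[
A_s=\{i:\rho_i^{\tau(s)}(x_i-su_i)>0\}.
\]
Since $\tau(s)$ is decreasing, \eqref{eq:mono} shows that these sets are nested: $A_s\subset A_{s'}$ for $s'\le s$. Put $w_i(s)=u_i-\bar u_{A_s}$ for $i\in A_s$, and $w_i(s)=0$ otherwise. Then $\sum_i\lambda_iw_i(s)=0$.

For each $i\in A_s$, we bound $c_{\tau(s)}(x_i-su_i)$ from below by taking the same set $A=A_s$ in \eqref{eq:c}. This gives
\begin{align}
\sum_i\lambda_i\rho_i^{\tau(s)}(x_i-su_i)
&\le\tau(s)+\sum_i\lambda_iw_i(s)^T(x_i-su_i)\nonumber\\
&=\tau(s)+\sum_i\lambda_iw_i(s)^T(x_i-y)-s\sum_i\lambda_iw_i(s)^Tu_i .\label{eq:layer}
\end{align}
The bound is trivially true if $A_s$ is empty. For $s'\le s$ and $A_s\ne\emptyset$, nestedness gives
\[
\sum_i\lambda_iw_i(s)^Tw_i(s')=\sum_{i\in A_s}\lambda_iw_i(s)^T(u_i-\bar u_{A_{s'}})=\sum_i\lambda_iw_i(s)^Tu_i ,
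\]
and both ends vanish if $A_s=\emptyset$. With $w_i=\int_0^\ell w_i(s)\di s$, it follows that
\[
\frac12\sum_i\lambda_i\|w_i\|^2=\int_0^\ell\!\!\int_0^s\sum_i\lambda_iw_i(s)^Tw_i(s')\di s'\di s=\int_0^\ell s\sum_i\lambda_iw_i(s)^Tu_i\di s .
\]
Integrating \eqref{eq:layer} over $s$, we obtain
\[
\sum_i\lambda_i\varphi_i(x_i)\le K+\sum_i\lambda_i\Big(w_i^T(x_i-y)-\frac12\|w_i\|^2\Big).
\]
The $i$th bracket is at most $\frac12\|x_i-y\|^2$, which proves \eqref{eq:feas}.

\medskip\noindent\emph{Step 3: A lower bound in expectation.}
We claim that for all $\tau,q,\sigma>0$,
\begin{equation}\label{eq:cross}
\sum_i\lambda_i\E\rho_i^\tau(qu_i+\sigma W)\ge\E\chi_\tau(q+\sigma W_1),
\end{equation}
and that equality forces $u_i=\pm u_1$ for all $i$. We use a single-crossing argument, as in \cite{KN}. Let $W^{(i)}$ be the projection of $W$ onto $u_i^\perp$, and put
\[
\bar\rho(t)=\sum_i\lambda_i\E\rho_i^\tau(tu_i+\sigma W^{(i)}),\qquad\Delta(t)=\bar\rho(t)-\chi_\tau(t).
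\]
The function $\Delta$ is bounded and continuous. Since $u_i^TW$ and $W^{(i)}$ are independent, the left side of \eqref{eq:cross} equals $\E\bar\rho(q+\sigma W_1)$, also when $q=0$. For $q=0$, both sides of \eqref{eq:cross} equal $\tau$. Thus $\E\Delta(\sigma W_1)=0$.

By \eqref{eq:mono}, $\Delta\le0$ on $(-\infty,\tau]$, where $\chi_\tau(t)=[t+\tau]^+$. Also, $\Delta$ is nondecreasing on $[\tau,\infty)$, where $\chi_\tau$ is constant. So either $\Delta\le0$ everywhere, and then $\Delta\equiv0$, or $\Delta$ changes sign once, from nonpositive to positive. In both cases there is a $t_0$ with $(t-t_0)\Delta(t)\ge0$ for all $t$. The likelihood ratio $L(t)=\exp\{(qt-q^2/2)/\sigma^2\}$ is strictly increasing, so
\[
\E\Delta(q+\sigma W_1)=\E\big[\Delta(\sigma W_1)\,(L(\sigma W_1)-L(t_0))\big]\ge0 .
\]
This is \eqref{eq:cross}.

If equality holds, then $\Delta\equiv0$, and so $\bar\rho(0)=\tau$. As $\rho_i^\tau\le\tau$ on $u_i^\perp$, continuity gives $c_\tau=-\tau$ on all of $u_1^\perp$. For $x\in u_1^\perp$ we then have $\sum_j\lambda_j[u_j^Tx+\tau]^+=\tau=\sum_j\lambda_j(u_j^Tx+\tau)$, so $u_j^Tx\ge-\tau$ for all $j$. A linear function that is bounded below on a subspace vanishes on it. Hence $u_j=\pm u_1$.

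\medskip\noindent\emph{Step 4: Combining the bounds.}
Let $g_i(y)=\sup_x\{\varphi_i(x)-\frac12\|x-y\|^2\}$. This function is lower semicontinuous and nonnegative, and \eqref{eq:feas} says that $\sum_i\lambda_ig_i\le K$. Using optimal couplings, and then $Q_i\le\mu$, we get
\begin{align*}
\sum_i\lambda_i\E\varphi_i(Ru_i+Z)
&\le\sum_i\lambda_i\int g_i\di Q_i+\frac12\sum_i\lambda_iW_2(P_{Ru_i},Q_i)^2\\
&\le(1+\eta)K+\frac12\sum_i\lambda_iW_2(P_{Ru_i},Q_i)^2 .
\end{align*}
On the other hand, apply \eqref{eq:cross} conditionally on $S=\sigma$, with $\tau=\tau(s)$ and $q=R-s>r(0)>0$. Integrating over $s$ and using Lemma~\ref{lem:scalar}(c) gives
\[
\sum_i\lambda_i\E\varphi_i(Ru_i+Z)\ge\E h(R+Z_1)=(1+\eta)K+\frac12J(R).
\]
The two displays prove \eqref{eq:key}. The last inequality is strict unless $u_i=\pm u_1$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a finite subset of $\Theta(G)$ with radius $R>0$, and translate so that its smallest enclosing ball is centered at $0$. The subset then contains points $Ru_i$ that satisfy $\sum_i\lambda_iu_i=0$ for some positive weights summing to $1$. Proposition~\ref{prop:key} with $\mu=(1+\eta)G$ gives $J(R)\le\delta^2$, that is, $R\le b$. By \eqref{eq:rad}, $B_m\le b$.

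If the noise is $N(0,\sigma^2I_m)$, its coordinates are independent. The measures $Q_\pm\otimes N(0,\sigma^2I_{m-1})$ are within $\delta$ of $P_{\pm be_1}$, and their maximum has mass $1+\eta$. Hence $B_m\ge b$, which proves (a). Part (b) is proved in Appendix~\ref{app:strict}.
\end{proof}

The Gaussian result extends to other covariances, and to the loss and normalization of \cite{BL}.

\begin{cor}
Let $b$ be computed from the standard normal distribution.
\begin{itemize}
\item[(a)] If the noise is $N(0,\Sigma)$, where $\Sigma$ is known and has largest eigenvalue $\sigma^2>0$, the minimax bias is $\sigma\,b(\epsilon,\delta/\sigma)$.
\item[(b)] If the noise is $N(0,I_m)$, the error is measured in $\ell_1$, and the mean squared modification per entry is at most $\delta^2$, the minimax bias is $\sqrt m\,b(\epsilon,\sqrt m\,\delta)$.
\end{itemize}
\end{cor}
\begin{proof}
For (a), convolution with $N(0,\sigma^2I_m-\Sigma)$ maps $\PP_{\epsilon,\delta}(N(\theta,\Sigma))$ into $\PP_{\epsilon,\delta}(N(\theta,\sigma^2I_m))$. Applying $T^*$ afterwards gives the upper bound. The scalar attack along a top eigenvector gives the lower bound. For (b), the $W_2$ budget is $\sqrt m\,\delta$. Use $\|x\|_1\le\sqrt m\,\|x\|$ for the upper bound, and the scalar attack along $(1,\dots,1)$ for the lower bound.
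\end{proof}

\section{Adversarial Robustness vs Outlier Robustness}\label{sec:trade}

\subsection{Small Budgets}

We first show that the tradeoff curve of \cite{LB,BL} is the first-order term of $b$.

\begin{prop}\label{prop:limit}
Let $\beta>0$ solve $\E\big([\beta-\epsilon/(2f(Z_1))]^+\big)^2=\delta^2$. Then
\[
\lim_{t\downarrow0}\frac{b(t\epsilon,t\delta)}{t}=\beta=\min_\psi\{\epsilon\,\gamma^*(\psi)+\delta\,\AIF(\psi)\},
\]
where the minimum is over the scalar scores in \eqref{eq:sens}. It is attained by $\psi'=[\beta-\epsilon/(2f)]^+$, which has the form \eqref{eq:BL}.
\end{prop}
\begin{proof}
Let $J_t$ be the function $J$ for the outlier fraction $t\epsilon$. By bounded convergence in \eqref{eq:J}, for every $u>0$,
\[
t^{-2}J_t(tu)\to\E\big([u-\epsilon/(2f(Z_1))]^+\big)^2 .
\]
The limit is continuous, unbounded, and strictly increasing where it is positive. This gives the first equality. For any admissible $\psi$, the Cauchy--Schwarz inequality gives
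\begin{align*}
\beta\,\E\psi'(Z_1)&\le\E\Big[\psi'(Z_1)\frac{\epsilon}{2f(Z_1)}\Big]+\E\Big[\psi'(Z_1)\Big[\beta-\frac{\epsilon}{2f(Z_1)}\Big]^+\Big]\\
&\le\epsilon\,\psi(\infty)+\delta\,(\E\psi'(Z_1)^2)^{1/2}.
\end{align*}
Both inequalities are equalities for the stated score.
\end{proof}

By Theorem~\ref{thm:main}(a), the scalar curve thus determines the first-order minimax bias of Gaussian data in every dimension. Spherical $M$-estimators cannot attain it in high dimension. It is classic that their gross-error sensitivity is at least of order $\sqrt m$ \cite{Hampel86}. For comparison with $b$, we record a version for finite $\epsilon$.

\begin{prop}
Let the noise be $N(0,I_m)$ with $m\ge4$. Let $\psi(x)=w(\|x\|)x$ be bounded, measurable and not identically zero, with $w\ge0$. For every $0<t<\eta\sqrt{m-3}$, there is a $G=(1-\epsilon)P_\theta+\epsilon H$ for which the estimating equation has a root at distance $t$ from $\theta$.
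\end{prop}
\begin{proof}
Let $\theta=te_1$, $X=\theta+W$ and $M=\sup\|\psi\|$. By symmetry, $\E\psi(X)=\Lambda e_1$ for some $\Lambda$. The conditional mean of $X_1/\|X\|$ given $\|X\|$ is nonnegative, so $0\le\Lambda\le M\,\E[X_1/\|X\|]$. Write $x=(x_1,x')$. Since $\partial_1(x_1/\|x\|)\le1/\|x'\|$ and $\E\|W'\|^{-2}=1/(m-3)$, we have $\Lambda\le Mt/\sqrt{m-3}<\eta M$. Choose $x_0$ on the first axis with $\|\psi(x_0)\|>\Lambda/\eta$. Some $H$ supported on $\{\pm x_0\}$ satisfies $\int\psi\di H=-\Lambda e_1/\eta$, and then $0$ is a root.
\end{proof}

\subsection{Given Sample Case}\label{sec:sample}

Let $x_1,\dots,x_N$ be i.i.d.\ $N(\theta,I_m)$. The adversary observes them and replaces each $x_n$ by $x_n+\Delta x_n$, subject to $\frac1N\sum_n\|\Delta x_n\|^2\le\delta^2$. It then inserts at most $\eta N$ arbitrary points and reorders the data. The attack may be randomized and may depend on $\theta$.

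\begin{thm}\label{thm:sample}
Fix $\epsilon$, $\delta$ and $\zeta>0$, and let $N\to\infty$ with $m/N\to0$.
\begin{itemize}
\item[(a)] There are estimators whose error is at most $b(\epsilon,\delta)+\zeta$ under every attack, on an event whose probability tends to $1$ uniformly in $\theta$.
\item[(b)] For any estimators, there are parameters and attacks under which the error is at least $b(\epsilon,\delta)-\zeta$ with probability at least $1/2-o(1)$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

\section{Numerical Examples}\label{sec:num}

\subsection{Gaussian Noise}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Equation \eqref{eq:rprime} becomes $r'(y)=\tanh(y\,r(y))$, with $r(0)=r_0=\Phi^{-1}\big(\frac1{2(1-\epsilon)}\big)$. Thus $r(y)=r_0+r_0y^2/2+o(y^2)$. For fixed $\epsilon$ and $\delta\downarrow0$, \eqref{eq:J2} gives, in every dimension,
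\[
B_m(\epsilon,\delta)-r_0\sim\left(\frac{15\sqrt{r_0}}{16\sqrt2\,\phi(r_0)}\right)^{2/5}\delta^{4/5}.
\]
So an estimator tuned to a given outlier fraction cannot keep its excess bias linear in the modification budget.

For small budgets, we parametrize the solution in Proposition~\ref{prop:limit} by the point $a$ at which $\psi'$ reaches zero. Then $\beta=\epsilon/(2\phi(a))$ and
\[
\frac{\delta^2}{\beta^2}=2\Phi(a)-1-4a\phi(a)+\phi(a)^2\int_{-a}^a\frac{\mathrm dz}{\phi(z)} .
\]
The table compares $\beta$ with $\sqrt{\pi/2}\,\epsilon+\delta$, the sum of the first-order biases that the two attacks force separately on scalar data. The difference is the price of having to guard against both.

\begin{center}
\begin{tabular}{c|cccc}
$a$ & 0.5 & 1 & 1.5 & 2\\\hline
$\delta/\epsilon$ & 0.077 & 0.529 & 2.058 & 7.123\\
$\beta/\epsilon$ & 1.420 & 2.066 & 3.860 & 9.261\\
$\sqrt{\pi/2}+\delta/\epsilon$ & 1.330 & 1.782 & 3.311 & 8.377
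\end{tabular}
\end{center}

\subsection{Laplace Noise}

The density $f(z)=\frac12e^{-|z|}$, used as an example in \cite{BL}, arises when $S^2$ is exponential with mean $2$. Here
\[
r(y)=\begin{cases}\log\dfrac{\cosh y}{1-\eta},& e^{-2|y|}\ge1-2\eta,\\[2mm]
\operatorname{arsinh}\big(\eta e^{|y|}\big),&\text{otherwise},\end{cases}
\]
so the derivative $[b-r(y)]^+$ of the minimax score is explicit. By Theorem~\ref{thm:main}(b), the minimax bias for the corresponding spherical law in $\R^m$, $m\ge2$, is strictly smaller than $b$. The reason is that the other coordinates carry information about $S$, and the scalar attack disturbs the joint law of $S$ and the attacked coordinate.

\section{Conclusion}\label{sec:con}

We have determined the exact minimax bias under simultaneous modifications and outliers for scalar normal scale mixtures, and for Gaussian data in every dimension. The additional dimensions never help the adversary in these models, and they strictly help the defender unless the noise is Gaussian. Our estimators use the noise law and both budgets, and we make no claim about their computational cost when $m>1$. We do not know whether a single multivariate estimator can match a given scalar $M$-estimator for all budgets at once. Unknown scale and budgets with $p\neq2$ also remain open.

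\appendix

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

(a) Since $y+D(y)-b=y-\min\{r(y),b\}$, the distribution functions of $Q_+$ and $Q_-$ are
\[
F\big(y-\min\{r(y),b\}\big)\qquad\text{and}\qquad F\big(y+\min\{r(y),b\}\big),
\]
respectively. On $[-a,a]$ the first of these is $v(y)$. Also $t-\omega(t)=D(\omega(t))$. By \eqref{eq:J2},
\[
\E(b+Z_1-\omega(b+Z_1))^2=\int D^2\di Q_+=J(b)=\delta^2 .
\]
On $[-a,a]$ the two distribution functions differ by the constant $\eta$, so $Q_+=Q_-$ there. On $(a,\infty)$ the densities are $f(y-b)>f(y+b)$, so $Q_+-Q_-$ is a positive measure of mass $\eta$ on this interval. By symmetry, $Q_--Q_+$ is a positive measure of mass $\eta$ on $(-\infty,-a)$. Hence $Q_+\vee Q_-$ has mass $1+\eta$.

(b) For $0<s<\ell$, the inequality $|t-s|<\tau(s)$ is equivalent to $D(t-s)>s$. For any $s>0$, the latter is equivalent to $(t-s)+D(t-s)>t$, that is, to $s<t-\omega(t)$, and it fails if $s\ge\ell$. By Fubini's theorem in \eqref{eq:h},
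\[
h'(t)=t-\omega(t)=D(\omega(t)).
\]
So $t\mapsto h(t)-\frac12(t-y)^2$ has derivative $y-\omega(t)$, and its unique maximizer is $t=y+D(y)$. The maximum value is $h(y+D(y))-\frac12D(y)^2$. This is a Lipschitz function of $y$ with derivative $D(1+D')-DD'=D$ almost everywhere, and it vanishes for $y\le-a$. It therefore equals $K+\psi_*(y)$.

(c) As $\psi_*$ is odd and equals $\pm K$ outside $[-a,a]$, the description of $Q_+-Q_-$ in (a) gives
\[
\int\psi_*\di Q_+=\frac12\int\psi_*\di(Q_+-Q_-)=\eta K .
\]
Now take $t=b+Z_1$ and $y=\omega(t)$ in (b), take expectations, and use (a).

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:strict}

Suppose that $m\ge2$ and $B_m=b$. We show that $S$ is constant.

\emph{Reduction to a pair.} By \eqref{eq:rad} and the two facts following it, there are radii $R_n\to b$ and configurations $(u_i^n,\lambda_i^n,Q_i^n)_{i\le k}$ as in Proposition~\ref{prop:key}, with $k\le m+1$ and $W_2(P_{R_nu_i^n},Q_i^n)\le\delta$. Along a subsequence, $k$ is constant. We may take $\mu^n=\bigvee_iQ_i^n\le\sum_iQ_i^n$. The $Q_i^n$ are tight by Markov's inequality, and hence so are the $\mu^n$.

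Pass to a subsequence along which all these objects converge, the measures weakly, and discard the indices whose limiting weight is zero. Domination and the mass bound are preserved, and $W_2$ is lower semicontinuous. The limit is therefore a configuration with $R=b$ and $W_2(P_{bu_i},Q_i)\le\delta$ for all $i$. Equality holds in \eqref{eq:key}, so after a rotation $u_i=\pm e_1$. Both signs occur. Choosing one index of each sign, we obtain probability measures $\tilde Q_\pm\le\mu$ with $W_2(P_{\pm be_1},\tilde Q_\pm)\le\delta$ and $\mu(\R^m)\le1+\eta$.

\emph{Identification of the attack.} Let $(X^\pm,Y^\pm)$ be optimal couplings of $P_{\pm be_1}$ and $\tilde Q_\pm$, and write $x=(x_1,x')$. By Lemma~\ref{lem:scalar}(b) and (c),
\begin{align*}
2(1+\eta)K+\delta^2=\sum_\pm\E h(\pm X_1^\pm)
&\le\sum_\pm\left[\int\big(K\pm\psi_*(y_1)\big)\,\tilde Q_\pm(\mathrm dy)+\frac12\E(X_1^\pm-Y_1^\pm)^2\right]\\
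&\le2K\mu(\R^m)+\delta^2\le2(1+\eta)K+\delta^2 .
\end{align*}
So equality holds throughout. This has three consequences:
\begin{itemize}
\item $\pm Y_1^\pm=\omega(\pm X_1^\pm)$ almost surely, by the equality case of Lemma~\ref{lem:scalar}(b).
\item $(Y^\pm)'=(X^\pm)'$ almost surely, because the first coordinate uses the whole budget.
\item $\tilde Q_+=\mu=\tilde Q_-$ on the slab $\{|y_1|<a\}$, because both functions $K\pm\psi_*(y_1)$ are positive there.
\end{itemize}
For $|y|<a$, the event $Y_1^+=y$ corresponds to the noise value $Z_1=y-r(y)$, and $Y_1^-=y$ corresponds to $Z_1=y+r(y)$. The first marginal has a positive density on $(-a,a)$. Hence, for almost every $y\in(0,a)$, the conditional laws of $Z'$ given $Z_1=y-r(y)$ and given $Z_1=y+r(y)$ coincide.

Given $Z_1=z$, the vector $Z'$ is a normal scale mixture whose mixing law is proportional to $s^{-1}e^{-z^2/(2s^2)}\,\mathbb P(S\in\mathrm ds)$. Its characteristic function is a Laplace transform of the law of the squared scale, so it determines the mixing law. Since $(y+r)^2-(y-r)^2=4yr>0$, it follows that $\exp\{-2y\,r(y)/S^2\}$ is almost surely constant. Thus $S$ is constant.

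\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

(a) Choose an integer $k$ and $\kappa>0$ such that $b'=b(\epsilon,\delta+\kappa)$ satisfies $\sqrt{1+1/k}\,b'\le b(\epsilon,\delta)+\zeta$. Let $j=\min\{k,m\}$, and let $\mathcal U$ be the set of $j\times m$ matrices with orthonormal rows. We write $UG$ for the image of a measure $G$ under $U$. With $\hat G$ the empirical distribution of the observed data, define
\[
\hat\Theta=\big\{\theta':\ U\hat G\in\PP_{\epsilon,\delta+\kappa}\big(N(U\theta',I_j)\big)\text{ for all }U\in\mathcal U\big\}.
\]
The estimate is the center of the smallest ball containing $\hat\Theta$, or $0$ if this set is empty.

We first bound the radius of $\hat\Theta$ by Maurey's sampling argument (compare \cite{BC}). Any $k+1$ points of $\hat\Theta$ are mapped isometrically by some $U\in\mathcal U$. By Theorem~\ref{thm:main} in dimension $j$, they have radius at most $b'$. Now take a finite subset of $\hat\Theta$ with radius $R$. It carries a probability distribution with variance $R^2$, supported on the boundary of its smallest enclosing ball. Draw $k+1$ independent points from this distribution. Their mean squared distance from their centroid has expectation $kR^2/(k+1)$, and it never exceeds $b'^2$. So $R\le\sqrt{1+1/k}\,b'$, and the same bound holds for the radius of $\hat\Theta$.

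It remains to show that $\theta\in\hat\Theta$ with high probability. We use a net argument, as in \cite{NR}. Let $\hat P$ be the empirical distribution of the clean data, and put
\[
\Gamma(U)=W_2\big(U\hat P,N(U\theta,I_j)\big).
\]
Every attack produces $\hat G\in\PP_{\epsilon,\delta}(\hat P)$. By the triangle inequality, $\theta\in\hat\Theta$ whenever $\sup_U\Gamma(U)\le\kappa$.

Let $E$ be the $m\times N$ matrix with columns $x_n-\theta$. The law of $\Gamma(U)$ depends only on $N$ and $j\le k$. Empirical distributions converge in $W_2$, so the median of $\Gamma(U)$ is at most $\kappa/4$ for large $N$. As a function of $E$, $\Gamma(U)$ is $N^{-1/2}$-Lipschitz in the Frobenius norm. Gaussian concentration then gives
\[
\mathbb P(\Gamma(U)>\kappa/2)\le e^{-N\kappa^2/32}.
\]
Since $m/N\to0$, we have $\|E\|_{\rm op}\le2\sqrt N$ with probability tending to $1$. On this event, $|\Gamma(U)-\Gamma(U')|\le2\|U-U'\|_F$. The set $\mathcal U$ has a $\kappa/4$-net in the Frobenius norm with at most $(1+8\sqrt k/\kappa)^{km}=e^{o(N)}$ elements. A union bound over the net completes the proof.

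(b) Choose $0<\epsilon'<\epsilon$ and $0<\delta'<\delta$ with $b''=b(\epsilon',\delta')>b(\epsilon,\delta)-\zeta$. The proof of Theorem~\ref{thm:main}(a) provides a single distribution
\[
G=(1-\epsilon')\tilde Q_++\epsilon'H_+=(1-\epsilon')\tilde Q_-+\epsilon'H_- .
\]
Here $\tilde Q_\pm$ is the image of $P_{\pm b''e_1}$ under a map that changes only the first coordinate, with mean squared displacement $\delta'^2$.

Under $\theta=\pm b''e_1$, the adversary prepares $M=N+\lfloor\eta N\rfloor$ positions and marks each independently with probability $1-\epsilon'$. It applies the map to the $N$ clean points and puts them in the first $N$ marked positions. It fills the other marked positions with independent draws from $\tilde Q_\pm$, and the unmarked positions with independent draws from $H_\pm$. If fewer than $N$ positions are marked, or if the budget would be exceeded, it leaves the data unchanged instead.

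These two exceptions have vanishing probability, because $(1-\epsilon')M/N\to(1-\epsilon')/(1-\epsilon)>1$ and $\delta'<\delta$. Under both parameters, the observed data are therefore within $o(1)$ of $G^{\otimes M}$ in total variation. Any estimate is at distance at least $b''$ from one of $\pm b''e_1$, and the claim follows.

\end{document}
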